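\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Cr}{\mathrm{C}}

\begin{document}

\title{Depth-Width Trade-offs for ReLU Networks\\ via Rising and Falling Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shallow neural networks must be very wide in order to represent functions that oscillate many times. Chatziafratis, Nagarajan, Panageas and Wang identified a general source of such functions: if a continuous map of an interval has a cycle whose period is not a power of two, then its iterates cross a fixed interval exponentially often. Their argument imports a covering lemma from a proof of Sharkovsky's theorem and then estimates the spectral radius of a matrix.

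We prove their theorem, for every number of compositions and with no loss in the constant, from the intermediate value theorem alone. A map that permutes a finite set cyclically must fall across each gap of that set. For a cycle of odd length this applies both to the map and to its square. Since two falls compose to a rise, the square crosses each gap in both directions, and the number of crossings doubles every two steps. No covering lemma, fixed point, graph or matrix is needed. A short addition recovers the optimal growth rate, without the structure theory of \v{S}tefan cycles.
\end{abstract}

\section{Introduction}

A basic problem in the approximation theory of neural networks is to decide how much width is needed to make up for a lack of depth. Telgarsky \cite{Tel15,Tel16} approached it by counting oscillations. The $t$-fold composition of the tent map is computed by a narrow network of depth $O(t)$ and oscillates $2^t$ times, while a network of fixed depth oscillates only polynomially often in its width. Chatziafratis, Nagarajan, Panageas and Wang \cite{CNPW20} showed that a single periodic orbit of suitable length already forces exponential growth. The purpose of this paper is to give a simpler proof of their theorem.

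\begin{definition}[Periods and crossings]
Let $f:[0,1]\to[0,1]$ be continuous, and write $f^t$ for its $t$-fold composition. A point $z$ has \emph{period} $n$ if $n$ is the least positive integer with $f^n(z)=z$; its orbit is then a \emph{cycle} of period $n$. For $x<y$, the number of \emph{crossings} $\Cr_{x,y}(f)$ is the supremum of all $k$ for which there are points $a_1,b_1<a_2,b_2<\dots<a_k,b_k$ with $f(a_i)=x$ and $f(b_i)=y$ for every $i$.
\end{definition}

\subsection{The Route through Sharkovsky's Theorem}

A cycle of odd period $p>1$ determines $p-1$ intervals between its consecutive points. Draw an arrow from one interval to another when the image of the first contains the second. The proof in \cite{CNPW20} starts from a Covering Lemma, taken from the proof of Sharkovsky's theorem in \cite{BH11}. It says that this graph has a directed cycle of length between $2$ and $p-1$ with a loop at one vertex. Crossings are then counted by powers of the adjacency matrix of that subgraph, and these are estimated using its characteristic polynomial, the Perron--Frobenius theorem and a matrix norm.

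We do not look for an interval that returns to itself. We show instead that \emph{every} interval between points of the cycle is crossed twice by the second iterate. This is easier to prove, and it can be iterated directly.

\subsection{Two Falls Make a Rise -- A Motivating Example}

Consider a continuous map $g$ of $[1,5]$ with the cycle $1\to3\to4\to2\to5\to1$ of Li and Yorke \cite{LY75}:
\[
\begin{array}{c|ccccc}
z & 1&2&3&4&5\\ \hline
g(z) & 3&5&4&2&1\\
g^2(z) & 4&1&2&5&3
\end{array}
\]
The orbit has to jump over the gap $(1,2)$ in both directions, here by $1\to3$ and $5\to1$. Hence the graph of $g$, read from left to right, starts above this gap and ends below it. The same reasoning applies to every gap. It also applies to $g^2$, which still moves the five points in a single cycle. Thus $g^2$ falls across $(1,2)$, as we see on $[1,2]$.

On the other hand, $g$ falls across $(1,2)$ on $[4,5]$, and it falls across $(4,5)$ on $[2,3]$. Therefore $g^2$ \emph{rises} across $(1,2)$ on $[2,3]$. We have found two crossings, and their existence depends only on the period being odd.

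\subsection{Informal Statements of Main Theorems}

Suppose that $f$ has a cycle of period $mp$, where $m$ is a power of two and $p>1$ is odd. The first statement is the main theorem of \cite{CNPW20}.

\begin{theorem}
Some fixed interval is crossed at least $\rho^t$ times by $f^{mt}$, for every $t\ge1$, where $\rho>1$ solves $\lambda^{p-1}-\lambda^{p-2}-1=0$.
\end{theorem}

The second is the trade-off that they derive from it.

\begin{theorem}
There are $\lfloor\rho^k\rfloor$ labeled points that $f^{mk}$ classifies correctly, and on which every ReLU network of depth $l$ and width at most $\rho^{k/l}/8$ has error at least $1/4$.
\end{theorem}

The whole proof of the first statement is in Sections~\ref{sec:passes} and~\ref{sec:main}. Section~\ref{sec:sharp} is an optional addition which replaces $\rho$ by the best possible base. Networks are treated in Section~\ref{sec:nets}. All the growth rates in this paper were known; our contribution is the proof.

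\subsection{Other Related Work}

Chatziafratis, Nagarajan and Panageas \cite{CNP20} improved the base to the positive root of $\lambda^p-2\lambda^{p-2}-1$ and showed that this is tight. They use the spiral ordering of a cycle of least odd period, due to \v{S}tefan \cite{Ste77}, followed by an eigenvalue analysis. For topological entropy, the base $\sqrt2$ goes back to \cite{Ste77} and the optimal base to Block, Guckenheimer, Misiurewicz and Young \cite{BGMY80}; see the survey \cite{Rue15}. Further trade-offs have been obtained from entropy \cite{BZL20} and from the itineraries of unimodal maps \cite{SC21}.

Two earlier ideas are particularly close to ours. First, an odd period greater than one for $g$ forces a horseshoe for $g^2$, that is, two nonoverlapping intervals whose images each contain both \cite{BC92}. This also gives doubling every two steps. Du \cite{Du07,Du12} has short proofs, which locate a fixed point and build the horseshoe next to it by extremal choices or a case analysis. Our argument bypasses that construction.

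Second, Bernhardt \cite{Ber12} proves Sharkovsky's theorem by putting signs on the arrows of the covering graph. He obtains negative closed walks from a trace formula, and he distinguishes them from walks traversed twice because the latter are positive. Lemma~\ref{lem:double} uses the same rule of signs. We apply it to all crossings rather than to closed walks, and the negative ones then come directly from the orbit. We are not aware of an earlier proof of the crossing bound along these lines.

\section{Further Background: Passes}\label{sec:passes}

From now on, $f:[0,1]\to[0,1]$ is continuous and has a point of period $mp$, with $p>1$ odd. Put $g=f^m$. Under $g$ this point has period $p$. Let $P$ be its cycle and let $H=[\min P,\max P]$. A \emph{gap} is the open interval between two consecutive points of $P$, and a \emph{cell} is any nonempty open subinterval of a gap.

\begin{definition}[Pass]
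Let $I=(x,y)$ be a cell and $t\ge0$. A \emph{$t$-pass over $I$} is a cell $U=(c,d)$ with $g^t(U)\subseteq I$ and $\{g^t(c),g^t(d)\}=\{x,y\}$. It is \emph{rising} if $g^t(c)=x$ and \emph{falling} otherwise. We write $N_t(I)$ for the number of $t$-passes over $I$, so that $N_0(I)=1$.
\end{definition}

The next lemma is the usual way of pulling back intervals (compare \cite{LY75,Ber12}).

\begin{lemma}\label{lem:pass}
Let $I=(x,y)$ be a cell and $s,t\ge0$.
\begin{enumerate}
\item[(a)] If $u,v\in H$ satisfy $g^t(u)\le x$ and $g^t(v)\ge y$, then there is a $t$-pass over $I$ between $u$ and $v$, rising if $u<v$ and falling if $u>v$.
\item[(b)] Distinct $t$-passes over $I$ are disjoint, and $\Cr_{x',y'}(g^t)\ge N_t(I)$ for all $x'<y'$ in $I$.
\item[(c)] An $s$-pass over a $t$-pass over $I$ is an $(s+t)$-pass over $I$, and it is rising if both are falling. Moreover, with $U$ ranging over the $t$-passes over $I$,
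\begin{equation}\label{eq:sum}
N_{s+t}(I)\ \ge\ \sum_U N_s(U).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $u<v$; the other case is symmetric. Let $d$ be the first point of $[u,v]$ with $g^t(d)=y$, and let $c$ be the last point of $[u,d]$ with $g^t(c)=x$. Then $g^t$ maps $(c,d)$ into $I$. Since $g^t(P)=P$ misses $I$, the interval $(c,d)$ misses $P$, so it is a cell.

(b) No $t$-pass over $I$ contains an endpoint of another, because endpoints are mapped outside $I$. Hence distinct ones are disjoint. Each contains a preimage of $x'$ and a preimage of $y'$.

(c) The first sentence follows by tracking the endpoints. For \eqref{eq:sum}, note that $s$-passes over disjoint cells are distinct.
\end{proof}

\section{Odd Periods Double the Number of Crossings}

\subsection{An odd factor in the period forces exponential crossings}\label{sec:main}

\begin{theorem}[\cite{CNPW20}]\label{thm:main}
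Suppose that a continuous map $f:[0,1]\to[0,1]$ has a cycle of period $mp$, where $m\ge1$ is a power of two and $p>1$ is odd. Let $\rho$ be the root greater than one of $\lambda^{p-1}-\lambda^{p-2}-1$. Then there are $x<y$ in $[0,1]$ such that $\Cr_{x,y}(f^{mt})\ge\rho^t$ for all $t\ge1$.
\end{theorem}

\paragraph{What has to be counted.}
By Lemma~\ref{lem:pass}(b), it suffices to find one gap $J$ with $N_t(J)\ge\rho^t$ for all $t\ge 1$.

\subsubsection{Warm up: Period 3 and the golden ratio}\label{sec:three}

For $p=3$ we have $\rho^2=\rho+1$, and we keep the Fibonacci argument of \cite{CNPW20}. Write the cycle as $a\to b\to c\to a$, with $b$ the middle point. Let $K$ be the gap between $a$ and $b$, and $J$ the gap between $b$ and $c$. By Lemma~\ref{lem:pass}(a), over every cell there is a $1$-pass inside $J$, and over every cell in $J$ there is also one inside $K$. By \eqref{eq:sum} and induction on $t\ge0$, we get $N_t(I)\ge\rho^t$ for cells $I\subseteq J$ and $N_t(I)\ge\rho^{t-1}$ for cells $I\subseteq K$.

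\subsubsection{Every odd period greater than 3}

The following lemma holds for every odd $p>1$ and takes the place of the Covering Lemma.

\begin{lemma}[Doubling Lemma]\label{lem:double}
Over every cell there are a falling $1$-pass, a falling $2$-pass and a rising $2$-pass.
\end{lemma}

\begin{proof}
Let $I$ be a cell and $t\in\{1,2\}$. Since $p$ is odd, $g^t$ permutes $P$ in a single cycle. So it sends some $v\in P$ from the left of $I$ to the right, and some $u\in P$ from the right of $I$ to the left. As $u>v$, Lemma~\ref{lem:pass}(a) gives a falling $t$-pass over $I$. Finally, a falling $1$-pass over a falling $1$-pass over $I$ is a rising $2$-pass over $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:three} we may assume $p\ge5$. Then $\rho<\sqrt2$, because for $\lambda\ge\sqrt2$ we have $\lambda^{p-2}(\lambda-1)\ge2\sqrt2(\sqrt2-1)>1$.

Lemma~\ref{lem:double} gives $N_1(I)\ge1$ and $N_2(I)\ge2$ for every cell $I$. By \eqref{eq:sum} and induction, $N_t(I)\ge2^{\lfloor t/2\rfloor}$ for every cell $I$ and every $t\ge0$.

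It remains to round up. The map $g$ is not decreasing on $P$, since it would then exchange $\min P$ and $\max P$. Pick $u<v$ in $P$ with $g(u)<g(v)$, and a gap $J$ between $g(u)$ and $g(v)$. Over $J$ there is a rising $1$-pass as well as a falling one. Hence \eqref{eq:sum} gives, for all $t\ge1$,
\[
N_t(J)\ \ge\ 2\cdot2^{\lfloor(t-1)/2\rfloor}\ =\ 2^{\lceil t/2\rceil}\ \ge\ \rho^t. \qedhere
\]
\end{proof}

\subsection{One extra pass gives the optimal rate}\label{sec:sharp}

Let $\sigma$ be the positive root of $\lambda^p-2\lambda^{p-2}-1$. From $\sigma^2=2+\sigma^{2-p}$ we see that it is unique and that $\sqrt2<\sigma<2$. It equals $\rho$ for $p=3$ and exceeds $\rho$ for $p\ge5$. This is the optimal base of \cite{BGMY80,CNP20}. The Doubling Lemma lets us reach it from an arbitrary cycle, without determining the order of its points.

\begin{theorem}\label{thm:sharp}
Theorem~\ref{thm:main} holds with $\sigma$ in place of $\rho$.
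\end{theorem}

Let $a$ be the largest point of $P$ with $g(a)>a$, and let $b$ be the next point of $P$. Then $g(a)\ge b$ and $g(b)\le a$. In this subsection $J=(a,b)$. The choice of this gap, and the parity and nesting arguments below, come from the standard proof of Sharkovsky's theorem \cite{BGMY80}.

\begin{claim}\label{cl:J}
(i) Over every cell $I\subseteq J$ there is a $1$-pass inside $J$. Moreover, $N_1(I)\ge2$ and $N_2(I)\ge3$.

(ii) Over every cell there is a $(p-2)$-pass inside $J$.
\end{claim}

\begin{proof}
(i) Lemma~\ref{lem:pass}(a) with $u=b$, $v=a$ gives a falling $1$-pass $U\subseteq J$ over $I$. Since $p$ is odd, $g$ cannot exchange the parts of $P$ on the two sides of $J$. So some $w\in P$ satisfies either $w<a$ and $g(w)\le a$, or $w>b$ and $g(w)\ge b$. Taking $u=w$, $v=a$ in the first case and $u=b$, $v=w$ in the second, we get a rising $1$-pass $V$ over $I$. Thus $N_1\ge2$ for all cells in $J$, including $U$. As $N_1(V)\ge1$ by Lemma~\ref{lem:double}, we obtain $N_2(I)\ge N_1(U)+N_1(V)\ge3$.

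(ii) Since $g([a,b])\supseteq[a,b]$, the sets $g^k([a,b])$ increase with $k$. Hence $g^{p-2}([a,b])$ contains $a,g(a),\dots,g^{p-2}(a)$ and $b,g(b),\dots,g^{p-2}(b)$. Each list omits just one point of $P$, and the omitted points $g^{p-1}(a)$ and $g^{p-1}(b)$ differ. So $g^{p-2}([a,b])\supseteq P$, and Lemma~\ref{lem:pass}(a) applies with $u,v\in[a,b]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $n_t=N_t(J)$, and let $j_t$ count the $t$-passes over $J$ that lie inside $J$. Apply Lemma~\ref{lem:double} and Claim~\ref{cl:J} to each $t$-pass over $J$. By Lemma~\ref{lem:pass}(c), for all $t\ge0$,
\[
n_{t+2}\ge2n_t+j_t,\qquad j_{t+1}\ge j_t,\qquad j_{t+p-2}\ge n_t.
\]
We show $n_t\ge\sigma^t$ by induction, starting from $n_0=1$ and $n_1\ge2$. Let $t\ge2$. If $t<p$ then $j_{t-2}\ge j_0=1\ge\sigma^{t-p}$, and if $t\ge p$ then $j_{t-2}\ge n_{t-p}\ge\sigma^{t-p}$. In both cases
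\[
n_t\ \ge\ 2\sigma^{t-2}+\sigma^{t-p}\ =\ \sigma^t.
\]
Lemma~\ref{lem:pass}(b) completes the proof.
\end{proof}

\section{Width Lower Bounds for ReLU Networks}\label{sec:nets}

For completeness we recall the step from crossings to networks, following \cite{Tel15,CNPW20}. It uses one outside fact \cite[Lemma 2.1]{Tel15}: a ReLU network $\mathbb{R}\to\mathbb{R}$ with $l\ge1$ layers and at most $u$ nodes per layer is piecewise affine with at most $T=(2u)^l$ pieces.

Let $\gamma\in\{\rho,\sigma\}$, take $x<y$ from Theorem~\ref{thm:main} or~\ref{thm:sharp} accordingly, and put $M=\lfloor\gamma^k\rfloor$. Choosing one point from each of $M$ successive crossings, we get $z_1<\dots<z_M$ with $f^{mk}(z_i)=x$ for odd $i$ and $f^{mk}(z_i)=y$ for even $i$. Give $z_i$ the label $0$ for odd $i$ and $1$ for even $i$. The \emph{classification error} $\mathcal{R}(h)$ of a function $h$ is the fraction of these points at which $\mathbf{1}[h\ge\frac{x+y}{2}]$ differs from the label. By construction, $\mathcal{R}(f^{mk})=0$.

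If $h$ is a network as above, the line splits into at most $2T$ intervals on which this indicator is constant. The labels alternate, so an interval containing $r$ of the points contributes at least $(r-1)/2$ errors. Hence $\mathcal{R}(h)\ge\frac12-\frac TM$. When $u\le\gamma^{k/l}/8$, the integer $4T$ is at most $\gamma^k$, and therefore at most $M$. We have proved the following.

\begin{theorem}[Classification error]
Let $f$ be as in Theorem~\ref{thm:main}, let $\gamma\in\{\rho,\sigma\}$ and let $k\ge1$. There are $\lfloor\gamma^k\rfloor$ labeled points on which $\mathcal{R}(f^{mk})=0$, while $\mathcal{R}(h)\ge\frac14$ for every ReLU network $h$ with $l$ layers and at most $\gamma^{k/l}/8$ nodes per layer.
\end{theorem}

\section{Further discussions}

\subsection{The Role of the Odd Factor}

The Doubling Lemma uses the parity of $p$ once, to ensure that $g^2$ permutes $P$ in a single cycle. For the cycle $1\to4\to2\to3\to1$, whose piecewise linear map has only linearly many crossings \cite{CNPW20}, this is the step that fails. There $g^2$ preserves $\{1,2\}$ and $\{3,4\}$, so it rises across the middle gap but need not fall across it. The assumption that $m$ is a power of two is never used.

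\subsection{The Two Polynomials}

The passes over the gap $J$ of Section~\ref{sec:sharp} also explain the two polynomials in the literature. In one step, there is at least one pass over every cell and an extra one over the cells in $J$. This gives $n_t\ge n_{t-1}+n_{t-p+1}$ for $t\ge p-1$, which corresponds to the polynomial of \cite{CNPW20}. In two steps, there are at least two passes over every cell and again an extra one over the cells in $J$. This gives $n_t\ge2n_{t-2}+n_{t-p}$ for $t\ge p$, which corresponds to the polynomial of \cite{BGMY80,CNP20}. For $p\ge5$ the term $2n_{t-2}$ alone yields faster growth than the whole first recurrence, and this is why Theorem~\ref{thm:main} needs nothing beyond doubling.

\end{document}
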